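# Designed versus random wiring for additive kernel approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cerebellum-like circuits are often modeled as a layer of $m$ neurons, each wired at random to $d$ of $l$ inputs. Such a layer approximates an additive kernel with uniform error of about $\sqrt{l/m}$. We ask how much better it could do if its connections, weights, biases, and gains were chosen by design. For fixed $d\ge2$, we answer this for the kernel of sign neurons on a cube, approximated by sign neurons with in-degree at most $d$ and nonnegative gains. The answer changes when the width reaches the number of possible neighborhoods, $K=\binom ld$. For $m\le K$, no design beats random wiring by more than a factor depending on $d$. For $m\ge K$, the best design divides the error by $(m/K)^{3/(4d+2)}$, up to constants and a factor $\sqrt{\log(2m/K)}$. For widths below a small multiple of $K$, the lower bound extends to arbitrary neurons of bounded in-degree and to every symmetric base kernel with an interaction of order $d$.

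## 1 Introduction

Random features turn a question about a network into a question about a kernel. Rahimi and Recht [2] showed that a modest number of random Fourier features approximates their kernel uniformly, and Sriperumbudur and Szabó [3] sharpened the rate.

Harris [1] carried this theory over to sparse networks, motivated by the nearly random wiring of the mushroom body and cerebellum [4, 5]. When each neuron reads $d$ of $l$ inputs, the limiting kernel is an average of $K=\binom ld$ terms. Harris proved that about $l/\epsilon^2$ Lipschitz features, up to a logarithm, approximate this average to error $\epsilon$, even if most of its terms are never sampled. This leaves open whether a carefully wired network could be much narrower.

Design is known to help in some settings. Quadrature gives efficient features for smooth kernels, including sparse ANOVA kernels, by treating each term separately [7]. In the other direction, Alon's rank bound [8] limits every feature map for the Gaussian kernel on a large domain [9]. That argument uses many nearly orthogonal feature vectors and does not see the additive structure. Structured wiring has also been studied as a way of changing the kernel [6], whereas we hold the kernel fixed.

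For sign neurons the question is geometric, since their kernel counts the hyperplanes that separate two inputs. Random hyperplanes were analyzed sharply by Dirksen, Mendelson, and Stollenwerk [10]. The closest result on designed hyperplanes is due to Bilyk and Lacey [11]. On a sphere of fixed dimension $d$, they found the optimal error to be $m^{-1/2-1/(2d)}$, up to $\sqrt{\log m}$.

Here, we determine the optimal error of sparse sign networks jointly in $l$ and $m$, for each fixed $d\ge2$. We show that random wiring is optimal up to a constant until the width reaches $K$. Beyond that width we find the optimal error up to the square root of a logarithm. It decays as $m^{-1/2-3/(4d+2)}$, which is faster than the spherical rate. To our knowledge, neither the transition at $K$ nor this exponent for general $d$ was known.

## 2 Background: Sparse features and their kernels

Inputs lie in $[-1,1]^l$, and $\|\cdot\|_\infty$ is the supremum over all pairs of inputs. The symbol $\mathcal N$ always denotes a $d$-element subset of $[l]$, called a neighborhood. Given a base kernel $k_d$ on $[-1,1]^d$, the regular sparse kernel of [1] is

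$$k_d^{\rm reg}(x,x')=\frac1K\sum_{\mathcal N}k_d(x_{\mathcal N},x'_{\mathcal N}),\qquad K=\binom ld. \tag{1}$$

Our main example is the sign nonlinearity of [1, Appendix B], with $\operatorname{sgn}(0)=1$. A random neuron $\operatorname{sgn}(w^\top x_{\mathcal N}-b)$ has a uniform neighborhood, a uniform weight vector $w\in S^{d-1}$, and a uniform bias $b\in[-\sqrt d,\sqrt d]$, all independent. Its base kernel is

$$k_d(y,y')=1-\gamma\|y-y'\|,\qquad \gamma=\mathbb E|w_1|/\sqrt d. \tag{2}$$

A *sign network* of width $m$ computes

$$\hat k(x,x')=\sum_{s=1}^m c_s\operatorname{sgn}(w_s^\top x-b_s)\operatorname{sgn}(w_s^\top x'-b_s). \tag{3}$$

Each $w_s\in\mathbb R^l$ has at most $d$ nonzero entries, and each gain $c_s$ is nonnegative. Equivalently, neuron $s$ has output amplitude $\sqrt{c_s}$. The *random network* uses independent random neurons and $c_s=1/m$.

We write $E_d(l,m)$ for the infimum of $\|\hat k-k_d^{\rm reg}\|_\infty$ over all sign networks, with base kernel (2). Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$.

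## 3 Optimal sparsely connected networks

Our main result compares the random network with the best one. All proofs are in the appendices.

**Theorem 1 (Optimal error of sign networks).** *Fix $d\ge2$ and the base kernel (2). Let $l\ge d$ and $m\ge1$.*

*(a) The random network has $\mathbb E\|\hat k-k_d^{\rm reg}\|_\infty\asymp\min\{1,\sqrt{l/m}\}$.*

*(b) If $m\le K$, then $E_d(l,m)\asymp\min\{1,\sqrt{l/m}\}$.*

*(c) If $m\ge K$, then*

$$c\sqrt{\frac lm}\Big(\frac Km\Big)^{\frac3{4d+2}}\le E_d(l,m)\le C\sqrt{\frac lm}\Big(\frac Km\Big)^{\frac3{4d+2}}\sqrt{\log\frac{2m}K}.$$

The lower bound for narrow networks does not depend on the nonlinearity. Regard $k_d$ as a function of the $d$ pairs $(y_i,y_i')$. Call it *symmetric* if permuting the pairs leaves it unchanged. Say that it *has an interaction of order $d$* if it is not a sum of functions that each ignore one pair. The sign and Gaussian kernels have both properties.

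**Theorem 2 (Arbitrary neurons).** *Let $k_d$ be symmetric with an interaction of order $d$, and let $d'\ge d$. Let $\hat k$ be a sum of $m\ge1$ arbitrary functions, each depending on at most $d'$ of the pairs $(x_i,x_i')$. If $m\le2^{-d-1}K/\binom{d'}d$, then*

$$\|\hat k-k_d^{\rm reg}\|_\infty\ge c\min\{1,\sqrt{l/m}\},$$

*where $c>0$ depends only on $k_d$ and $d'$.*

For these kernels and small $\epsilon$, any network of bounded in-degree therefore needs width at least $c\min\{l/\epsilon^2,K\}$. Whenever $l/\epsilon^2\le K$, the width in [1] is optimal up to its logarithm.

**Corollary 3 (Degree distributions).** *Let $d\ge2$, and let $D$ be a distribution on $\{1,\dots,d\}$ with $D(d)>0$. Parts (b) and (c) of Theorem 1 also hold when the target is the mixture of sign kernels $\sum_jD(j)k_j^{\rm reg}$, with constants depending on $D$.*

**Two simple examples.** For $d=2$, the optimal error is of order $\sqrt{l/m}$ when $l\le m\le K$. For larger $m$ it is $l^{11/10}m^{-4/5}$, up to the logarithmic factor.

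For $l=d$, the task is to approximate Euclidean distance on a cube by a weighted count of separating hyperplanes. Up to a logarithm, this takes $\epsilon^{-2+3/(d+2)}$ hyperplanes. The corresponding number on the $d$-sphere is $\epsilon^{-2+2/(d+1)}$ [11].

## 4 Advantages and limits of design

### 4.1 Narrow networks: errors in different neighborhoods accumulate

A narrow network leaves most neighborhoods empty, so it must give too much weight to the rest. The resulting errors cannot cancel on every input. Lemma 4 shows that the supremum of an additive function is at least $c\sqrt l$ times the $L^2$ norm of its order-$d$ part, once the terms touching a suitable set of inputs are discarded.

For binary inputs this follows from a mixed-norm inequality in the tradition of Littlewood and Bohnenblust–Hille [12]. It is close to known discrepancy bounds for graphs and hypergraphs [13, 14] and to the junta theorem for bounded functions [15]. Wide networks require a version for continuous inputs, where the error may be concentrated on rare values. We prove that version by a planting argument.

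### 4.2 Wide networks: shared weights and graded biases

Once every neighborhood can have many neurons, design pays off. Our construction gives each neighborhood about $A^{d-1}$ weight vectors and repeats each with $T$ evenly spaced biases. Within a neighborhood, discretizing the weights costs an error $A^{-(d+2)/2}$, and discretizing the biases costs $A^{-(d-1)/2}/T$. The choice $T=A$ reproduces the spherical rate. Balancing the two errors instead gives $T=A^{3/2}$.

The matching lower bound, Proposition 5, has the same two scales. Accuracy $A^{-(d+2)/2}$ prevents the hyperplanes from clustering at scale $1/A$. Without clustering, their jumps cannot cancel at scale $A^{-3/2}$.

We sample the weight vectors as Bourgain and Lindenstrauss did for zonotopes [16]. Measuring length with families of parallel lines goes back to Steinhaus [17]. For $d=2$, our exponent corresponds to a discrepancy of $m^{1/5}$, which also occurs in planar lower bounds for other test sets [18, 19]. We recall, but have not verified, that randomly shifted parallel lines have been used with this exponent for Steinerberger's Buffon discrepancy problem. We claim no novelty for the construction when $l=d=2$.

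### 4.3 Scalability: computational and biological

**Computational.** Put $\epsilon_*=\sqrt{l/K}$, and let $\epsilon$ be below a small constant depending on $d$. If $\epsilon\ge\epsilon_*$, the least width of a sign network with error $\epsilon$ is $\asymp l/\epsilon^2$. If $\epsilon\le\epsilon_*$, it is $K(\epsilon_*/\epsilon)^{2-3/(d+2)}$, within a factor $C\log(2\epsilon_*/\epsilon)$.

**Biological.** The fly mushroom body has roughly $l=50$, $d=7$, and $m=2000$ [4, 5], so $K\approx10^8$. These sizes lie well inside the narrow regime. Our constants are too crude for a numerical prediction there.

## 5 Discussion

A sparse random network approximates an additive kernel without representing most of its terms. For sign neurons of fixed in-degree, we have shown that this strategy is optimal up to a constant for as long as some terms must go unrepresented. Design improves the rate only when each term can have many neurons.

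**Limitations.** We have not closed the logarithmic gap in Theorem 1(c). The lower bound in that part uses sign neurons, in-degree at most $d$, and nonnegative gains, and the construction uses unequal gains. Our results do not cover in-degrees that grow with $l$. Finally, they concern approximation of a given kernel, so wiring adapted to a particular task may still help by producing a different one.

---

# Appendices

**Table of contents**

- Appendix A: Bounded additive functions
- Appendix B: The error within one neighborhood
- Appendix C: Random and designed networks
- Appendix D: Proofs of the kernel approximation results

## A Bounded additive functions

Let $z_1,\dots,z_l$ be independent with a common law $\pi$, and let $\mathbb E_i$ average over $z_i$. The Hoeffding components of a bounded measurable function $F(z)$ are

$$F_S=\prod_{i\in S}(1-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,F.$$

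They are defined at every point. We say that $F$ has order at most $d'$ if $F_S=0$ whenever $|S|>d'$.

**Lemma 4.** *Let $1\le d\le\min\{d',l\}$. Suppose $F$ has order at most $d'$ and $|F|\le\epsilon$. The following hold with $C$ depending only on $d'$.*

*(i) For all $z$ and all $t\in[-1,1]^l$, we have $\big|\sum_{\mathcal N}F_{\mathcal N}(z)\prod_{i\in\mathcal N}t_i\big|\le C\epsilon$.*

*(ii) For all $z$, we have $\sum_i\sqrt{H_i(z)}\le C\epsilon$, where $H_i=\sum_{\mathcal N\ni i}F_{\mathcal N}^2$.*

*(iii) There is $J\subseteq[l]$ such that the family $\mathcal S$ of neighborhoods disjoint from $J$ satisfies*

$$|\mathcal S|\ge2^{-d}K,\qquad\sum_{\mathcal N\in\mathcal S}\|F_{\mathcal N}\|_2^2\le C\epsilon^2/l.$$

*Proof.* Scale so that $\epsilon=1$.

(i) Fix $z$ and put $P(t)=\sum_SF_S(z)\prod_{i\in S}t_i$. This equals $\prod_i(t_i+(1-t_i)\mathbb E_i)F(z)$, so $|P|\le1$ on $[0,1]^l$. Split $t\in[-1,1]^l$ into positive and negative parts, $t=t^+-t^-$. The polynomial $(\alpha,\beta)\mapsto P(\alpha t^++\beta t^-)$ has degree at most $d'$ and is bounded by 1 on $[0,1]^2$. Its coefficients are therefore bounded by $C$. Its degree-$d$ part, evaluated at $(1,-1)$, is the sum in (i). Call that sum $P_d(t)$.

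(ii) Let $t\in\{\pm1\}^l$, and let $e$ be the vector of signs of $\nabla P_d(t)$. By (i) and homogeneity, the polynomial $\alpha\mapsto P_d(t+\alpha e)$ is bounded by $C$ on $[-1,1]$. Its derivative at zero is $\sum_i|\partial_iP_d(t)|$, which is therefore at most $C$. Average over $t$, and use $\|g\|_2\le \exp(\deg g)\|g\|_1$ for polynomials on the Boolean cube [20, Theorem 9.22]. Since $\|\partial_iP_d\|_2^2=H_i(z)$, this proves (ii).

(iii) For $J\subseteq[l]$ and a nonempty set $S$ disjoint from $J$, define

$$Z_{J,S}=\sum_{\mathcal N\supseteq S,\ \mathcal N\cap J=\emptyset}F_{\mathcal N}^2,\qquad \tau(J)=\sup_{S,\,z_S}\mathbb E[Z_{J,S}\mid z_S].$$

Conditional expectations here mean integration over the remaining coordinates. The quantity $\tau(J)$ is nonincreasing in $J$.

Fix a neighborhood $\mathcal N$ in this sum, and group all terms $\mathcal N'$ according to $\mathcal N\cap\mathcal N'$. Given $z_{\mathcal N}$, each of the at most $2^d$ groups has expectation at most $\tau(J)$. Hence

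$$\mathbb E[Z_{J,S}^2\mid z_S]\le2^d\tau(J)\,\mathbb E[Z_{J,S}\mid z_S].$$

Hölder's inequality $(\mathbb EZ)^3\le(\mathbb E\sqrt Z)^2\,\mathbb EZ^2$ now gives

$$\mathbb E[Z_{J,S}\mid z_S]\le\sqrt{2^d\tau(J)}\ \mathbb E\big[\sqrt{Z_{J,S}}\mid z_S\big]. \tag{4}$$

Take $S=\{i\}$, average over $z_i$, and sum over $i\notin J$. By (ii),

$$\sum_{\mathcal N\cap J=\emptyset}\|F_{\mathcal N}\|_2^2\le C\sqrt{\tau(J)}. \tag{5}$$

It remains to make $\tau(J)$ small. Let $r=1+\lfloor(l-d)/(2d)\rfloor\ge l/(3d)$ and $J_1=\emptyset$. For $j=1,\dots,r$, choose $S_j$ and values $z^*_{S_j}$ with

$$\mathbb E[Z_{J_j,S_j}\mid z^*_{S_j}]\ge\tau(J_j)/2,$$

and set $J_{j+1}=J_j\cup S_j$. If some $\tau(J_j)$ vanishes, stop and take $J=J_j$. Otherwise the sets $S_j$ are disjoint and have at most $d$ elements each.

Draw $z^0$ from $\pi^l$. Independently for each $j$, with probability $1/2$, *plant* $S_j$ by overwriting its coordinates with $z^*_{S_j}$. Call the resulting point $z$, and fix an element $i_j\in S_j$.

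Condition on $z^0$ and on $S_j$ being planted. Let $Z$ be $Z_{J_j,S_j}$ evaluated with only $S_j$ planted. Let $Z'$ retain the terms of $Z$ whose neighborhoods meet no other planted set. Then $H_{i_j}(z)\ge Z'$ and $Z'\le Z$. Each term survives with probability at least $2^{-d}$, so the conditional mean of $\sqrt{Z'}$ is at least $2^{-d}\sqrt Z$. By (4),

$$\mathbb E\sqrt{H_{i_j}(z)}\ge c\sqrt{\tau(J_j)}\ge c\sqrt{\tau(J_r)}.$$

The indices $i_j$ are distinct, so (ii) gives $\sqrt{\tau(J_r)}\le C/r$. Take $J=J_r$ and apply (5).

In either case $|J|\le d(r-1)\le(l-d)/2$. Thus $l-|J|-i\ge(l-i)/2$ for $0\le i<d$, which gives $|\mathcal S|\ge2^{-d}K$. ∎

## B The error within one neighborhood

In this appendix $x,v\in\mathbb R^d$, $Q=[-\frac12,\frac12]^d$, and $B(r)$ is the ball of radius $r$ about the origin. We write $\hat f(\xi)=\int f(x)e^{-i\xi^\top x}dx$ and $f_A(x)=A^df(Ax)$.

**Proposition 5.** *Let $d\ge2$ and $n\ge1$, and let*

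$$u(x,v)=\|v\|+\sum_sc_s\operatorname{sgn}(w_s^\top x-b_s)\operatorname{sgn}(w_s^\top(x+v)-b_s)+\sum_{i=1}^dg_i(x,v).$$

*Assume that the first sum has at most $n$ terms, with $\|w_s\|=1$ and $c_s\ge0$. Assume that each $g_i$ is bounded, measurable, and independent of $v_i$. Then*

$$\|u\|_{L^2(Q\times Q)}\ge c\,n^{-(d+2)/(2d+1)}.$$

*Proof.* Let $\eta>0$ be any upper bound for this norm. We may assume that $\eta$ is below a small constant. Put

$$A=\eta^{-2/(d+2)}\ge1,\qquad T=A^{3/2}.$$

It suffices to show that $n\ge cTA^{d-1}$, since $TA^{d-1}=\eta^{-(2d+1)/(d+2)}$.

Fix three smooth radial functions:

- $\chi$ takes values in $[0,1]$, equals 1 on $B(1/16)$, and is supported in $B(1/8)$.
- $\psi$ is supported in $B(1/4)$, with $\hat\psi\ge0$ everywhere and $\hat\psi\ge1$ on $B(1)$. A multiple of $\chi*\chi$ will do.
- $\varphi$ is supported in $B(1)$, has integral 1, and has vanishing moments of orders $1,\dots,d-1$. Thus $|1-\hat\varphi(\xi)|\le C\min\{1,\|\xi\|^d\}$.

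**Step 1: recovering the hyperplanes from the error.** Let $\delta_s$ be surface measure on $\{x:w_s^\top x=b_s\}$, and put $\Omega(w)=w_1^2\cdots w_d^2$. Consider the operator

$$\mathcal L=\partial_{v_1}^2\cdots\partial_{v_d}^2\ \nabla_v\cdot(\nabla_x-\nabla_v).$$

It annihilates every $g_i$. In the coordinates $x$ and $x'=x+v$, its last factor is $\nabla_{x'}\cdot\nabla_x$, which differentiates each sign function once. Also, $\|v\|$ is a positive multiple of the spherical average of $|w^\top v|$. Hence, as distributions on the interior of $Q\times Q$,

$$\mathcal Lu=\sum_sa_s\,\delta_s(x)\,\delta^{(2d)}(w_s^\top v)-\int\delta^{(2d)}(w^\top v)\,d\lambda(w).$$

Here $\delta^{(2d)}$ is a derivative of the one-dimensional Dirac mass, and $a_s=4c_s\Omega(w_s)\ge0$. The measure $\lambda$ is a fixed positive multiple of $\Omega(w)\,dw$ on the sphere.

Integrate in $v$ against $\psi(v)e^{i\xi^\top v}$. Up to the factor $(-1)^d/2\pi$, this turns $\delta^{(2d)}(w^\top v)$ into

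$$\zeta_\xi(w)=\int_{\mathbb R}t^{2d}\,\hat\psi(tw-\xi)\,dt\ge0.$$

The operator $\mathcal L$ contains at most one derivative in $x$. Moving its $v$-derivatives onto the test function gives

$$\sum_sa_s\zeta_\xi(w_s)\,\delta_s-\int\zeta_\xi\,d\lambda=U_\xi+\nabla_x\cdot V_\xi \tag{6}$$

on the interior of $Q$. The function $U_\xi$ and the components of $V_\xi$ are fixed linear combinations of terms

$$\xi^\alpha\int u(x,v)\,\partial^\beta\psi(v)\,e^{i\xi^\top v}dv,$$

with $|\alpha|\le2d+2$ for $U_\xi$ and $|\alpha|\le2d+1$ for $V_\xi$. By Plancherel's theorem in $v$,

$$\int_{B(3A)}\Big(\|U_\xi\|_{L^2(Q)}^2+A^2\|V_\xi\|_{L^2(Q)}^2\Big)d\xi\le CA^{4d+4}\eta^2=CA^{3d+2}. \tag{7}$$

At $\xi=0$, Cauchy–Schwarz gives $\|U_0\|_2+\|V_0\|_2\le C\eta$. The function $\zeta_0$ is a positive constant because $\psi$ is radial. Put $R=\sum_sa_s\delta_s$ and $\lambda_0=\lambda(S^{d-1})>0$. Multiplying (6) by $\chi$ gives

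$$\int\frac{|\widehat{\chi R}(\xi)-\lambda_0\hat\chi(\xi)|^2}{1+\|\xi\|^2}\,d\xi\le C\eta^2. \tag{8}$$

Testing (6) at $\xi=0$ against $\chi(4x)$ gives $\sum_{|b_s|\le1/32}a_s\ge c$, because $\eta$ is small. Therefore

$$\sum_{|b_s|\le1/32}a_s^2\ge c/n. \tag{9}$$

**Step 2: the hyperplanes do not cluster at scale $1/A$.** For $\xi\in B(3A)$, polar coordinates give

$$\int\zeta_\xi\,d\lambda\le C\int_{\mathbb R^d}\|y\|^{d+1}\hat\psi(y-\xi)\,dy\le CA^{d+1}.$$

Convolve (6) with $\chi_A$ and restrict to $x\in B(1/4)$. This uses only points inside $Q$. By (7),

$$\int_{B(3A)}\int_{B(1/4)}\Big(\sum_sa_s\,\zeta_\xi(w_s)\,(\delta_s*\chi_A)(x)\Big)^2dx\,d\xi\le CA^{3d+2}. \tag{10}$$

Every term in the sum is nonnegative. From now on we keep only the indices with $|b_s|\le1/8$, which include all that contribute to $\chi R$. Measure the distance between hyperplanes by

$$\rho(s,s')=\min_{\pm}\big(\|w_s\mp w_{s'}\|+|b_s\mp b_{s'}|\big).$$

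Suppose $\rho(s,s')\le1/(64A)$. The points $\xi$ within $1/4$ of the segment $\{tw_s:A\le t\le2A\}$ form a set of volume at least $cA$. On this set, both $\zeta_\xi(w_s)$ and $\zeta_\xi(w_{s'})$ are at least $cA^{2d}$. The points $x\in B(1/4)$ with $|w_s^\top x-b_s|\le1/(64A)$ form a set of volume at least $c/A$. On this set, both $\delta_s*\chi_A$ and $\delta_{s'}*\chi_A$ are at least $cA$.

The pair thus contributes at least $cA^{4d+2}a_sa_{s'}$ to (10), and so

$$\sum_{\rho(s,s')\le1/(64A)}a_sa_{s'}\le CA^{-d}.$$

Partition the space of hyperplanes with $|b|\le1/8$ into the Voronoi cells of a maximal $1/(128A)$-separated set. The last display bounds the sum of the squared $a$-masses of the cells. This space has dimension $d$, so a ball of radius $r/A$ with $r\ge1$ meets at most $Cr^d$ cells. Applying $2pq\le p^2+q^2$ to the masses of each pair of cells gives

$$\sum_{s,s'}a_sa_{s'}\big(1+A\rho(s,s')\big)^{-d-1}\le CA^{-d}. \tag{11}$$

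**Step 3: their jumps do not cancel at scale $1/T$.** We bound a quadratic form from below by its diagonal, in the spirit of the Cassels–Montgomery method [21]. Let $G=\chi_T-\chi_T*\varphi_A$. Then

$$|\hat G(\xi)|\le C\min\Big\{\frac{\|\xi\|^d}{A^d},\ \frac{T^2}{1+\|\xi\|^2}\Big\}.$$

Split $\widehat{\chi R}$ into $\lambda_0\hat\chi$ and the remainder in (8). Use the first bound on the former and the second on the latter. This yields

$$\langle\chi R,\,G*(\chi R)\rangle\le CA^{-d}+CT^2\eta^2\le CA^{1-d}. \tag{12}$$

Put $\nu_s=\chi\delta_s$. The left side of (12) is $\sum_{s,s'}a_sa_{s'}I_{ss'}$, where

$$I_{ss'}=\langle\nu_s,\chi_T*\nu_{s'}\rangle-\langle\nu_s,\chi_T*\varphi_A*\nu_{s'}\rangle.$$

The first term is nonnegative. It is at least $cT$ when $s=s'$ and $|b_s|\le1/32$.

The function $\chi_T*\varphi_A$ is bounded by $CA^d$ and supported in $B(2/A)$. So the second term has absolute value at most $CA$, and it vanishes unless the supports of $\nu_s$ and $\nu_{s'}$ come within $2/A$ of each other. In that case

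$$\rho(s,s')\le2\theta+2/A,\qquad\text{where }\theta=\min_\pm\|w_s\mp w_{s'}\|.$$

We need a better estimate when $\theta>1/A$. Let $r_s(\xi)$ be the distance from $\xi$ to the line $\mathbb Rw_s$. Integration by parts within the hyperplane gives $|\hat\nu_s(\xi)|\le C_M(1+r_s(\xi))^{-M}$ for every $M$. The triangle inequality for angles gives $\theta\|\xi\|\le C(r_s(\xi)+r_{s'}(\xi))$. Hence

$$\begin{aligned}
|I_{ss'}|&\le C\int\frac{\|\xi\|^d}{A^d}(1+\theta\|\xi\|)^{-d-2}(1+r_s(\xi))^{-d}\,d\xi\\
&\le C(A\theta)^{-d}\int(1+\theta|w_s^\top\xi|)^{-2}(1+r_s(\xi))^{-d}\,d\xi\\
&\le CA\,(A\theta)^{-d-1}.
\end{aligned}$$

Together, these estimates show that $I_{ss'}\ge-CA(1+A\rho(s,s'))^{-d-1}$ for every pair. They also show that $I_{ss}\ge cT-CA$ when $|b_s|\le1/32$. By (9) and (11),

$$\langle\chi R,\,G*(\chi R)\rangle\ge cT/n-CA^{1-d}.$$

Comparison with (12) gives $n\ge cTA^{d-1}$. ∎

## C Random and designed networks

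We identify a network with the measure $\sum_sc_s\delta_{(w_s,b_s)}$ on $\mathbb R^{l+1}$. Its kernel at $(x,x')$ is the integral of

$$f_{x,x'}(w,b)=\operatorname{sgn}(w^\top x-b)\operatorname{sgn}(w^\top x'-b).$$

Let $\mathcal F$ be the class of these functions. We use two standard facts from [22, Chapter 8].

- A class of $\pm1$-valued functions with VC dimension $V\ge1$ has $L^2(P)$ covering numbers at most $(C/r)^{CV}$, for every probability measure $P$ and radius $0<r\le2$.
- Dudley's inequality: if a set $Y$ has Euclidean covering numbers $N(r)$ and lies in the ball of radius $r_0$ about the origin, then $\mathbb E\sup_{y\in Y}|\sum_j\varepsilon_jy_j|\le C\int_0^{r_0}\sqrt{\log 2N(r)}\,dr$ for independent uniform signs $\varepsilon_j$.

Each factor of $f_{x,x'}$ ranges over a class of VC dimension at most $l+1$. So $\mathcal F$ has covering numbers at most $(C/r)^{Cl}$.

**Lemma 6.** *Let $\mu_1,\dots,\mu_q$ be independent random nonnegative measures. Assume that their masses are deterministic, at most $p$ each, and sum to 1. Suppose that, for some $0<\sigma\le2$, always*

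$$\sum_j(\mu_jf-\mathbb E\mu_jf)^2\le p\sigma^2\quad\text{for all }f\in\mathcal F.$$

*Then*

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_j(\mu_jf-\mathbb E\mu_jf)\Big|\le C\sigma\sqrt{pl\log(4/\sigma)}.$$

*Proof.* By symmetrization, we may insert independent signs into the sum at the cost of a factor 2. Condition on the $\mu_j$. Put $y(f)=(\mu_jf-\mathbb E\mu_jf)_j$ and $P=\frac12\sum_j(\mu_j+\mathbb E\mu_j)$. Cauchy–Schwarz gives

$$\|y(f)-y(f')\|^2\le4p\,\|f-f'\|_{L^2(P)}^2.$$

Since $\|y(f)\|\le\sigma\sqrt p$, Dudley's inequality bounds the expectation by $C\sqrt{pl}\int_0^\sigma\sqrt{\log(C/r)}\,dr$. This is at most the stated quantity. ∎

**The random network.** The hypothesis of Lemma 6 always holds with $\sigma=2$. Taking one neuron for each $\mu_j$ and $p=1/m$ gives

$$\mathbb E\|\hat k-k_d^{\rm reg}\|_\infty\le C\min\{1,\sqrt{l/m}\}, \tag{13}$$

since the error never exceeds 2.

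**The designed network.** Let $A\ge1$ and $T=\lceil A^{3/2}\rceil$. Partition $S^{d-1}$ into the Voronoi cells of a maximal $1/(2A)$-separated set. Each cell has diameter at most $1/A$ and measure $\asymp A^{1-d}$.

For $v\ne0$, any cell on which $w^\top v$ takes both signs lies in the band $|w^\top v|\le\|v\|/A$. This band has measure at most $C/A$. So there are at most $CA^{d-2}$ such cells, which we call *crossed* by $v$.

Replace the uniform measure on each cell by a finitely supported measure of the same mass on that cell. Since $|w^\top v|$ is Lipschitz in $w$, this can be done with an arbitrarily small uniform change in the kernel. As $E_d$ is an infimum, we may ignore the change.

Now consider the nonnegative measures on this finite support that have the same mass and the same integral of $w$. They form a polytope defined by $d+1$ equations, so each vertex has at most $d+1$ atoms. Our measure is a convex combination of vertices. There is thus a random vertex whose expectation is our measure.

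Independently for each neighborhood $\mathcal N$ and each cell, draw such a vertex and a uniform shift $U\in[0,1)$. For each atom $w$ of mass $a$, create $T$ neurons on $\mathcal N$ with weight vector $w$, gain $a/(KT)$, and biases

$$-\sqrt d+\frac{2\sqrt d\,(i+U)}T,\qquad i=0,\dots,T-1.$$

Let $\mu_j$ consist of the neurons for one neighborhood and one cell. Its mass is at most $CA^{1-d}/K$. The masses sum to 1, and the expected kernel of the network is the target.

Fix $x,x'$ and put $v=x_{\mathcal N}-x'_{\mathcal N}$. Averaging $f_{x,x'}$ over the $T$ biases gives $1-|w^\top v|/\sqrt d$ with error at most $2/T$. On an uncrossed cell this expression is affine in $w$, so the random vertex integrates it exactly. On a crossed cell it varies by at most $2/A$. Summing over cells and neighborhoods,

$$\sum_j(\mu_jf-\mathbb E\mu_jf)^2\le\frac CK\,A^{2-2d}\Big(\frac{A^{d-1}}{T^2}+\frac{A^{d-2}}{A^2}\Big)\le\frac CK\,A^{-d-2}.$$

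Lemma 6 applies with $p=1/K$ and $\sigma=\min\{2,CA^{-(d+2)/2}\}$.

The network has at most $C_1KA^{(2d+1)/2}$ neurons, with $C_1\ge1$ depending only on $d$. For $m\ge C_1K$, choose $A$ to make this number equal to $m$. Then

$$E_d(l,m)\le C\sqrt{\frac lK}\Big(\frac Km\Big)^{\frac{d+2}{2d+1}}\sqrt{\log\frac{2m}K}. \tag{14}$$

For $K\le m\le C_1K$, the same bound follows from (13). Both bounds also hold for $d=1$, where the sphere consists of two cells and neither is ever crossed.

## D Proofs of the kernel approximation results

*Proof of Theorem 2.* On finitely supported signed measures of mass zero on $[-1,1]^2$, consider the symmetric multilinear form

$$(\lambda_1,\dots,\lambda_d)\mapsto\int k_d\,d\lambda_1\cdots d\lambda_d.$$

If it vanished identically, taking $\lambda_i=\delta_{(y_i,y_i')}-\delta_{(0,0)}$ would express $k_d$ as a sum of functions that each ignore a pair. So it is nonzero, and by polarization it is nonzero on the diagonal. After rescaling, there are finitely supported probability measures $\lambda_+,\lambda_-$ with

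$$\beta=\int k_d\ d\Big(\frac{\lambda_+-\lambda_-}2\Big)^{\otimes d}\ne0.$$

Let $\epsilon=\|\hat k-k_d^{\rm reg}\|_\infty$, which we may assume finite. For $z\in\{\pm1\}^l$, let $F(z)$ be the expectation of $\hat k-k_d^{\rm reg}$ when the pairs $(x_i,x_i')$ are drawn independently from $\lambda_{z_i}$. Then $|F|\le\epsilon$ and $F$ has order at most $d'$. Under the uniform measure, $F_{\mathcal N}(z)=e_{\mathcal N}\prod_{i\in\mathcal N}z_i$ for some numbers $e_{\mathcal N}$.

Call $\mathcal N$ *covered* if it lies in the input set of one of the $m$ terms. At most $m\binom{d'}d\le2^{-d-1}K$ neighborhoods are covered. Every other neighborhood has $e_{\mathcal N}=-\beta/K$.

Take $J$ and $\mathcal S$ from Lemma 4(iii). At least $2^{-d-1}K$ members of $\mathcal S$ are uncovered. Lemma 4(i), with $z=(1,\dots,1)$ and $t$ the indicator of $[l]\setminus J$, gives $|\sum_{\mathcal S}e_{\mathcal N}|\le C\epsilon$. By Cauchy–Schwarz and Lemma 4(iii),

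$$2^{-d-1}|\beta|\le C\epsilon+\sum_{\mathcal N\in\mathcal S\text{ covered}}|e_{\mathcal N}|\le C\epsilon\big(1+\sqrt{m/l}\big).$$

This is the claimed bound. ∎

*Proof of Theorem 1.* All upper bounds follow from (13) and (14), since $\frac{d+2}{2d+1}=\frac12+\frac3{4d+2}$.

*Narrow networks.* For the kernel (2), take $\lambda_+=\delta_{(0,1)}$ and $\lambda_-=\delta_{(0,0)}$. Then

$$\beta=-\gamma\,2^{-d}\sum_{j=0}^d(-1)^{d-j}\binom dj\sqrt j.$$

This is nonzero, because the $d$th derivative of the square root has constant sign on $(0,d)$. Theorem 2 therefore gives the lower bound in (b) for $m\le2^{-d-1}K$.

*Wide networks.* Let a sign network have error $\epsilon$. Take $z_i=(x_i,v_i)$ uniform on $[-\frac12,\frac12]^2$, and apply Lemma 4(iii) to

$$F(z)=\hat k(x,x+v)-k_d^{\rm reg}(x,x+v).$$

Put $n=2^{d+1}\max\{1,m/K\}$. At least half of the neighborhoods in $\mathcal S$ are the exact support of at most $n$ weight vectors.

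Fix such an $\mathcal N$. A neuron with any other support ignores some input in $\mathcal N$, so it contributes nothing to $F_{\mathcal N}$. The same is true of the other terms of (1). Expanding $\prod_{i\in\mathcal N}(1-\mathbb E_i)$ shows that $(K/\gamma)F_{\mathcal N}$ has the form required by Proposition 5. Consequently

$$\frac{C\epsilon^2}l\ge\sum_{\mathcal N\in\mathcal S}\|F_{\mathcal N}\|_2^2\ge\frac cK\,n^{-2(d+2)/(2d+1)}.$$

For $m\ge K$ this is the lower bound in (c). For $2^{-d-1}K\le m\le K$ it gives $\epsilon\ge c\sqrt{l/m}$, which completes (b).

*The random network.* By (b), it remains to prove the lower bound in (a) for $m\ge K$. Use the two point masses above and the coefficients $e_{\mathcal N}$ from the proof of Theorem 2. They have the form

$$e_{\mathcal N}=\frac1m\sum_{s=1}^m\Big(\mathbf 1\{\mathcal N_s=\mathcal N\}\,\beta_s-\frac\beta K\Big).$$

Here $\mathcal N_s$ is the neighborhood of neuron $s$, and $\beta_s\in[-1,1]$ is its order-$d$ coefficient, which is independent of $\mathcal N_s$.

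The mean of $\beta_s$ is $\beta\ne0$. With positive probability the neuron's hyperplane misses $[0,1]^d$, and then $\beta_s=0$. So the variance of $\beta_s$ is a positive constant, and each summand above has variance $\asymp1/K$. The summands are independent, centered, and bounded by 2. For $m\ge K$ it follows that

$$\mathbb Ee_{\mathcal N}^2\asymp\frac1{Km},\qquad\mathbb Ee_{\mathcal N}^4\le\frac C{(Km)^2}.$$

Hölder's inequality gives $\mathbb E|e_{\mathcal N}|\ge c/\sqrt{Km}$. Each input lies in $dK/l$ neighborhoods. By Lemma 4(ii) and convexity of the Euclidean norm,

$$\mathbb E\|\hat k-k_d^{\rm reg}\|_\infty\ge c\sum_{i=1}^l\Big(\sum_{\mathcal N\ni i}(\mathbb E|e_{\mathcal N}|)^2\Big)^{1/2}\ge c\sqrt{l/m}.$$

This proves (a). ∎

*Proof of Corollary 3.* Both lower-bound arguments use only the order-$d$ Hoeffding components of the target. Kernels of lower degree do not contribute to these, so the arguments apply with $\gamma$ replaced by $D(d)\gamma$.

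For the upper bounds, the case $m<d$ is trivial. Otherwise give $\lfloor m/d\rfloor$ neurons to each degree $j\le d$, and multiply their gains by $D(j)$. Bound (13) suffices when $m\le CK$. For larger $m$, apply (14) to each degree. Since $\binom lj\le d^dK$ and $\frac3{4j+2}\ge\frac3{4d+2}$, each error is at most a constant times the bound for degree $d$. ∎
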